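# The Decidability of Read-Bounded Verification under Promising 2.0

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ESOP'21, Abdulla et al. proved that reachability is undecidable for finite-state programs with relaxed accesses under the promising semantics (PS 2.0-rlx), and decidable if the number of outstanding promises is bounded. We ask what happens if one bounds the *reads* instead and leaves the promises unrestricted. We consider nondeterministic, fence-free, finite-state programs whose loops contain no reads and no read-modify-writes (RMWs). Without promises, reachability for these programs is in NP. We show that under PS 2.0-rlx it is undecidable. Two processes suffice, each with at most six reading instructions on any path, of which at most one is a compare-and-swap. The computation is carried out by repeated certification. If RMWs are excluded, we show that the problem is decidable, with no bound on promises or reservations, and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. The lower bound holds for two processes with three reads each.

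## 1 Introduction

A memory model for C/C++ has to allow load-store reordering without allowing values to appear out of thin air. The promising semantics of Kang et al. [11], revised as PS 2.0 by Lee et al. [12], does this with *promises*. A process may put a future write into memory early, provided that it can *certify* it, that is, perform all its promised writes when running alone. A process is not bound to its certification and may present a different one at each context switch.

Abdulla, Atig, Godbole, Krishna and Vafeiadis [1] studied the verification of finite-state programs in this model. They showed that reachability is undecidable for the relaxed fragment PS 2.0-rlx. In their reduction, one process promises a long word, a second reads and copies it, and the first reads the copy back. They recover decidability by bounding the outstanding promises. Their under-approximation for bug finding bounds promises and reservations together with the *view-altering reads*, extending the view bounding of [2].

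This raises the question of whether it is enough to bound the reads. One would expect so, because a write that nobody reads ought to be irrelevant. The simplest test case is a *read-bounded* program, whose loops only write. In a run without promises, such a program reads polynomially many messages, and every loop iteration that produces none of them can be deleted. Reachability is therefore in NP when the processes are given as transition systems. The same deletion works under sequential consistency, under release/acquire, and in the axiomatic model that only imposes coherence and thus allows unlimited load buffering.

We show that PS 2.0 behaves differently:

| Read-bounded, fence-free programs | without RMWs | with RMWs |
|---|---|---|
| no promises | in NP | in NP |
| PS 2.0-rlx | $\mathbf F_{\omega^\omega}$-complete (Theorem 4.1) | undecidable (Theorem 3.1) |

In our undecidability proof, a whole run executes at most eleven reading instructions, and each certification executes at most six. What is unbounded is the number of certifications. Each must account for *all* the promises of its process in timestamp order, so it can test that a region of memory contains few of them. Two processes that take turns making such tests can operate a queue.

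Without RMWs this queue is unreliable, and our decidability result shows that this cannot be avoided. The proof replaces runs by a simpler system of *plans* and applies Higman's lemma to shorten them. It also yields a decidable form of view bounding for arbitrary RMW-free, fence-free finite-state programs, in which promises and reservations are not counted (Corollary 4.6).

**Related Work.** Reachability is non-primitive recursive under TSO [3]. It is undecidable under release/acquire, with RMWs [2] and without them [8], and under the axiomatic relaxed model with two threads and two locations [9]. These reductions, like that of [1], use processes that read unboundedly often. Botinčan et al. [4] showed that checking the causality requirements of the Java memory model is undecidable for general Java programs; our processes are finite-state.

Several of our ingredients have precedents. Sequences of plans resemble the commit sequences of Java [13]. Making all promises before executing any instruction is an idea of Pulte et al. [15] for Promising-ARM. Acknowledgments carried by the order of writes to one location appear in [8]. Queues with insertion errors come from [6], and their duality with lossy queues is used in [14].

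## 2 Preliminaries

### 2.1 Program Syntax

A program has finite sets of processes, locations $\mathsf{Loc}$ and values. Each process is a finite nondeterministic transition system with an initial state. Its labels are $\varepsilon$, reads $\mathsf{rd}(x,v)$, writes $\mathsf{wt}(x,v)$ and RMWs $\mathsf U(x,v,v')$. All accesses are relaxed, and there are no fences.

The concrete syntax of [1] has no explicit nondeterministic choice. We include it, as in [8, 9], and our lower bounds need it: it is how a loop that only writes decides to stop.

Reads and RMWs are the *reading* transitions. A program is *$K$-read-bounded* if every path of every process from its initial state has at most $K$ reading transitions. It is *read-bounded* if this holds for some $K$, which can then be taken below the number of states.

### 2.2 The Promising Semantics

We recall PS 2.0-rlx following [1, 12]. A memory consists of *messages* $(x,v,(t,t'])$ and *reservations* $(x,(t,t'])$, with rational endpoints and pairwise disjoint intervals on each location. The *timestamp* of a message is its right endpoint. Initially, each location has one message, with value 0 and timestamp 0. Each process has a *view* $V$ from locations to timestamps, initially 0, and a set $\mathsf{Prm}$ of promises and reservations, initially empty. It can take the following steps.

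- **Read.** Read a message on $x$ with timestamp $t\ge V(x)$, and set $V(x)=t$.
- **Write.** Write $(x,v,(t,t'])$ with $t'>V(x)$, and set $V(x)=t'$. There are three ways to do so.
  - The message is *new*: its interval is free, and no message starts at $t'$.
  - It *fulfils* an identical promise, which leaves $\mathsf{Prm}$.
  - It *splits* a promise $(x,v',(t,t''])\in\mathsf{Prm}$ with $t'<t''$, which shrinks to $(t',t'']$.
- **Update.** Read a message with timestamp $t$, and then write with an interval $(t,t']$.
- **Promise.** Add a new message to the memory and to $\mathsf{Prm}$.
- **Reserve and cancel.** Add to the memory and to $\mathsf{Prm}$ a reservation of a free interval that starts at the timestamp of a message, or remove an own reservation.

The *capped memory* for a process $p$ is obtained as follows. Every gap between consecutive elements is filled with a reservation that does not belong to $p$. Then, on each location whose last element is not a reservation of $p$, a *cap message* is added directly after the last element. It has the value of the last message. A *certification* of $p$ is a sequence of its steps from the capped memory that empties $\mathsf{Prm}$.

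A *run* is a sequence of *contexts*, each consisting of steps of one process. At the end of each context, [1] requires a certification of every process, while [12] requires one of the process that has just moved. Our results hold under both conventions: we only assume the weaker one, and the runs we construct satisfy the stronger one.

The *reachability problem* asks, given a state $J(p)$ for each process $p$, whether some run ends with every $p$ in $J(p)$.

### 2.3 Plans

A *point* consists of a location, a timestamp, a value and an owning process. Each location also has an *initial point*, with timestamp 0, value 0 and no owner. A *board* is a finite set of points that contains the initial ones and has distinct timestamps on each location. Points on one location are ordered by timestamp. The points that $p$ does not own are *foreign* to $p$.

Each point $m$ gives three *positions* $m^-<m<m^+$, with $m^+<e^-$ whenever $m<e$. Each location also has a top position $\infty$.

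A *plan* of $p$ on a board is a path of $p$ from its initial state, with a position for each access. An RMW counts as a read followed by a write. We require the following.

- **(P1)** On each location, positions do not decrease along the path.
- **(P2)** Every point of $p$ is the position of exactly one write, which writes its value. Every other write is at $m^-$ for a point $m$ of $p$, at $m^+$ for any point $m$, or at $\infty$.
- **(P3)** Every read either is at a foreign point carrying the value read, or has the position and value of the preceding access to its location.

Reads at foreign points are *external*, and the others are *internal*. A read of a value that $p$ never writes to that location is necessarily external. A plan *claims* $m$ if it has a write at $m^+$.

A plan is *exact* if all its writes are at points. Any plan can be made exact, on any chosen locations, by giving $p$ new points just below $m$, just above $m$, or at the top, for its writes at $m^-$, $m^+$ and $\infty$ respectively.

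A *configuration* is a board with one plan per process, such that no point is claimed by two processes. The initial configuration has only the initial points and empty plans. A *move* of $p$ adds points owned by $p$ and replaces the plan of $p$, yielding another configuration. The other plans remain plans on the larger board. A configuration *visits $J$* if the plan of each $p$ passes through $J(p)$.

**Lemma 2.1.** *If $J$ is reachable, then a sequence of moves leads from the initial configuration to one that visits $J$, and has the following property.*

**(Adj)** *If a plan of $p$ in the sequence has an RMW that reads at a foreign point $m$ and writes at a point $e$, then on every board of the sequence all points in $(m,e]$ belong to $p$.*

*Proof.* Each context gives one move. The board consists of the messages in memory, including the promises. Messages never disappear, and their timestamps, values and owners never change.

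At the end of a context of $p$, with memory $M$, take the path executed by $p$ so far, followed by the path of a certification. On each location, the timestamps of the accesses do not decrease, and they increase strictly at writes.

Every message of $p$ in $M$ is written exactly once on this path, and we place that write at its point. Any other write occurs in the certification. The capped memory has no gaps, and $p$ can split only its own promises and cancel only its own reservations. So the timestamp of such a write lies inside a promise $m$ of $p$, inside a reservation of $p$ starting at a message $m$, or above all elements of $M$. We place it at $m^-$, $m^+$ or $\infty$ accordingly.

A read of a foreign message of $M$ is placed at its point. Process $p$ never reads an outstanding promise of its own, since it could then not fulfil it. If it reads a message that it has already written, then the preceding access to that location concerns the same message, and we copy its position.

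A read of a cap message is placed at the last message $m$ of that location in $M$, which has the same value. This respects (P1), because $p$ cannot write between $m$ and the cap. If $m$ belongs to $p$, then $p$ has already written it, since it could not do so later. The preceding access is then at $m$ too, and (P3) holds.

If the plan claims $m$, then $p$ holds a reservation starting at $m$ until its next context. Hence claims are disjoint.

Finally, an RMW as in (Adj) does not read a cap message, since its write is at a point. So $(m,e]$ lies within the interval of a message of $p$ in $M$. It stays covered by messages of $p$ for the rest of the run, and earlier boards are subsets of the current one. ∎

### 2.4 Example

In code, `assume` reads a location and blocks unless the condition holds. For a regular language $L$, the statement `x := L` writes the letters of some word of $L$ in order.

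```
p:  either  x := 1; f := 1
    or      assume(g = 1); x := {1..N}*; assume(x = #);
            choose i < N; x := i; x := i+1; f := 1

q:  assume(f = 1); x := #*; assume(x ∈ {1..N}); g := 1
```

Process $p$ promises $x=1$ and $f=1$ using its first branch. Then $q$ promises $g=1$ and a marker # just below the 1. Now $p$ can promise 2, using its second branch with $i=1$. Next $q$ promises a marker between 1 and 2, which lets $p$ promise 3, and so on up to $N$.

No number can be skipped. All markers lie below the last number promised, so that number must be one of the last two writes to $x$ in every certification of $p$. The processes thus count to $N$, although each executes only two reads.

## 3 Undecidability of Read-Bounded Reachability

**Theorem 3.1.** *Reachability under PS 2.0-rlx is undecidable for 6-read-bounded finite-state programs with two processes and four locations, in which every path of a process has at most one RMW.*

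The rest of this section proves the theorem.

### 3.1 The Reduction

A *queue machine* is a finite directed graph with a start vertex $\iota$ and some final vertices. Each vertex $\nu$ has an operation $\mathrm{op}(\nu)$, which is a send $!a$, a receive $?a$, or an operation that does not affect the queue. A path $\nu_0\dots\nu_n$ is *accepting* if $\nu_0=\iota$ and $\nu_n$ is final.

A *matching* of a path is a strictly increasing map $\mu$ from the indices of sends to the indices of receives, such that $\mu(i)>i$ and both indices carry the same letter. A path is *gainy* if it has a matching, and *perfect* if it has a bijective one. Perfect paths are the computations of a FIFO queue that starts and ends empty. The existence of a perfect accepting path is undecidable [5].

We prepare the machine in three steps, none of which affects the queue.

1. Follow each send by four vertices `inc`, and each receive by four pairs of vertices `test_q`, `test_p`.
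2. Use fresh, distinct start and final vertices labelled `nop`, and subdivide every edge by two `nop` vertices. Now there are no cycles of length one or two. Moreover, every neighbour of $\iota$, of a final vertex, or of a vertex not labelled `nop` is labelled `nop`.
3. Take the product with a counter modulo 3. Each vertex $\nu$ then records the number $\kappa(\nu)$, modulo 3, of `inc` vertices visited so far, including $\nu$.

The program is in Figure 1. On $x$, process $p$ writes the *head letters* $\mathrm{Hd}=\{H_\nu\}$ and the *tail letters* $\mathrm{Tl}=\{T_\nu\}$, and $q$ writes the *markers* $\#_H$ and $\#_T$. We let $\mathrm{Tl}_a$ be the set of $T_\nu$ with $\mathrm{op}(\nu)={!a}$, and $\mathrm{Idle}$ the set of $T_\nu$ such that $\nu$ is not a send. On $y$, process $p$ writes $\bullet_p$ and the letters $\mathrm{Cnt}=\{c_0,c_1,c_2\}$, indexed modulo 3, and $q$ writes $\bullet_q$ and $z$. All these values are distinct and nonzero. The statement `CAS(y,v,v')` is the transition $\mathsf U(y,v,v')$. The target $J$ has $p$ at `accept` and $q$ at its end.

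```
Process p runs either its boot branch or its main branch.

boot  b1   x := H_ι; x := T_ι
      b2   CAS(y, 0, c_0)
      b3   f := 1

main  p1   assume(g = 1)
      p2   while * do (x := Hd ∪ Tl) or (y := Cnt ∪ {•p})
      p3   choose an edge (ν, ν')
      p4   assume(x = #H)
      p5   x := H_ν
      p6   if op(ν') = ?a then optionally x := Idle* Tl_a
      p7   x := H_ν'
      p8   if ν' is final then x := Idle* else x := Tl*
      p9   assume(x = #T)
      p10  x := T_ν; x := T_ν'
      p11  if op(ν) = test_p then assume(y = •q)
      p12  y := Cnt*
      p13  assume(y ∈ {0, z})
      p14  y := c_κ(ν'); CAS(y, z, c_(κ(ν')+1))
      p15  f := 1
      p16  if ν' is final then goto accept

Process q

      q1   assume(f = 1)
      q2   while * do (x := {#H, #T}) or (y := {z, •q})
      q3   assume(x ∈ Hd)
      q4   x := #T*
      q5   assume(x = T_ν) for some ν
      q6   if op(ν) = test_q then assume(y = •p)
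      q7   y := z*
      q8   CAS(y, c, z) for some c ∈ Cnt
      q9   g := 1
```
*Figure 1. Simulation of a queue machine by a read-bounded program.*

The construction works as follows.

1. As in Section 2.4, $p$ promises one head letter and one tail letter for each vertex of a path. The queue consists of the tail letters of sends that lie above the last head letter.
2. The head can pass a send only during a receive of the same letter, and it must pass all sends in the end. So the path is gainy.
3. On $y$, the RMWs build a chain of *cells* with no gaps, owned alternately by $p$ and $q$. Each `inc` pays for one pair of cells, and each pair of tests uses one up. So there are no more receives than sends, and the path is perfect.

### 3.2 From Perfect Paths to Runs

Let $\nu_0\dots\nu_n$ be a perfect accepting path with matching $\mu$. Let $s_k$ be the number of `inc` vertices among $\nu_0,\dots,\nu_k$. If $\nu_k$ is the $j$-th `test_q` or the $j$-th `test_p`, then $s_k\ge j$, since every receive comes after its send.

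We first fix the order of the points on $x$. The points $h_k$ and $t_k$ have values $H_{\nu_k}$ and $T_{\nu_k}$. Start with $h_0<t_0$. For $k=0,\dots,n-1$, insert in turn:

- a marker $\#_H$ immediately below $h_k$, and a marker $\#_T$ immediately below $t_k$;
- $t_{k+1}$ at the top;
- $h_{k+1}$ immediately above $t_i$ if $k+1=\mu(i)$, and immediately above $h_k$ otherwise.

If $k+1=\mu(i)$, then $i<k$, since sends and receives are not neighbours. In this case, as $\mu$ is increasing, we have $h_k<t_i$, and the tail letters between $h_k$ and $h_{k+1}$ form a word of $\mathrm{Idle}^*\,\mathrm{Tl}_a$, where $\mathrm{op}(\nu_{k+1})={?a}$. In all cases, $h_{k+1}$ lies below the marker just inserted for $t_k$. At the end, all sends lie below $h_n$.

Give the $j$-th point of the final order the interval $(2j-1,2j]$, so that these points can be promised in any order. On $y$, let $Z_0$ be the initial message. The cell $P_i$ of $p$ has value $c_i$ and interval $(2i,2i+1]$. For $i\ge1$, the cell $Z_i$ of $q$ has value $z$ and interval $(2i-1,2i]$. Cells will be promised from left to right.

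Throughout the run, each process has an exact plan. It has executed a prefix of that plan, and its outstanding promises are the remaining writes. The RMW of the plan reads a message adjacent to the promise that it writes. The rest of the plan is therefore a certification: it only reads existing messages and fulfils promises, so neither capping nor the steps of the other process can disturb it.

First, $p$ promises $h_0$, $t_0$, $P_0$ and $f=1$, with the boot branch as its plan. Then we play rounds $k=0,\dots,n-1$. At the start of round $k$, the last cell of $p$ is $P_\ell$, where $\ell=0$ if $k=0$, and $\ell=s_k+1$ otherwise. A round has up to four contexts.

**(1)** If $\nu_k$ is the $j$-th `test_q`, then $p$ executes two accesses. For $j=1$ it executes p1, and for $j>1$ it fulfils $P_{j-2}$ in p2. It then writes $\bullet_p$ in p2 by splitting $P_{j-1}$, and stays in the loop.

Its plan from round $k-1$ skips the test p11 and reads $Z_{s_k}$ in p13, which is above $P_{j-1}$. We add the new write to this plan and move the executed writes to the front of p2.

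**(2)** Process $q$ promises the two markers of round $k$, the cell $Z_{\ell+1}$ if it is missing, and $g=1$ if $k=0$.

Its new plan reads $h_k$ in q3 and $t_k$ in q5. Its RMW reads $P_\ell$ and writes $Z_{\ell+1}$. If $\nu_k$ is the $j$-th `test_q`, then q6 reads the $\bullet_p$ in $P_{j-1}$, which lies above all $\bullet_q$ written so far and below $P_\ell$. Lines q2, q4 and q7 write the other points of $q$ on $x$ and $y$.

**(3)** If $\nu_k$ is the $j$-th `test_p`, then $q$ executes two accesses. For $j=1$ it executes q1, and for $j>1$ it fulfils $Z_{j-1}$ in q2. It then writes $\bullet_q$ in q2 by splitting $Z_j$, and stays in the loop.

Its plan skips the test q6, and $Z_j<P_\ell$. We adjust the plan as in (1).

**(4)** Let $s=s_{k+1}$. Then $s\le\ell\le s+1$, where for $k=0$ we use $s_1=0$. So $Z_{s+1}$ exists. Process $p$ promises $h_{k+1}$, $t_{k+1}$, and $P_{s+1}$ if it is missing.

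Its new plan takes the main branch with the edge $(\nu_k,\nu_{k+1})$. It reads the two markers of this round in p4 and p9, and reads $Z_s$ in p13. In p14 it writes $P_s$, and its RMW reads $Z_{s+1}$ and writes $P_{s+1}$. If $\nu_k$ is the $j$-th `test_p`, then p11 reads the $\bullet_q$ in $Z_j$, which lies above all $\bullet_p$ and below the timestamp of $Z_s$. Lines p5, p7 and p10 write $h_k$, $h_{k+1}$, $t_k$ and $t_{k+1}$. Lines p2, p6, p8 and p12 write the other points of $p$ on $x$ and $y$.

After the last round, $p$ and then $q$ execute the rest of their plans. This reaches $J$ with no promise outstanding.

### 3.3 From Runs to Gainy Paths

Assume that $J$ is reachable, and take the moves given by Lemma 2.1. Append a move that makes the last plan of $p$ exact on $x$. This does not affect (Adj), which here concerns only $y$.

Call a plan *complete* if it contains the write of its flag, $f$ or $g$. The last plan of $p$ reads $g=1$, so there is a first configuration $\gamma^*$ with a point $g=1$. In $\gamma^*$, the plan of $q$ is complete and reads $f=1$. So the plan of $p$ is complete too, and it is a boot plan because it was made before the point $g=1$ existed.

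By q3, q5 and q8, all writes of this boot plan are at points. Call them $h_0<t_0$ on $x$, and $P_0$ on $y$. By (P2), all later plans are complete, and a later boot plan adds no points. So, of the moves of $p$ after $\gamma^*$, we only need to study those whose plan takes the main branch. We call them *main moves*.

For $X\in\{H,T\}$, an *$X$-point* is a point with a value $X_\nu$. The *$X$-window* of a main plan consists of its last two writes of such values. These are p5 and p7 for $H$, and the two writes of p10 for $T$.

**Lemma 3.2.** *Let $e$ and $e'$ be the greatest $X$-points before and after a main move. Both are written in the $X$-window of the new plan. If $e\ne e'$, then $e$ is the first write of the window, $e'$ is the second, and the plan of $q$ reads $e$.*

*Proof.* The plan of $q$ reads an $X$-point $d\le e$ after all its writes of $\#_X$. So all points with value $\#_X$ lie below $d$. The new plan of $p$ reads one of them. By (P1), it writes every $X$-point from $d$ upwards after that read, hence in the window. The window has two writes, and $d\le e\le e'$. ∎

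Let $h_0<h_1<\cdots$ be the successive greatest $H$-points, and $t_0<t_1<\cdots$ the successive greatest $T$-points. If the current ones are $h_i$ and $t_j$, we call $i$ and $j$ the *head index* and the *tail index*.

**Lemma 3.3.** *The two indices always differ by at most one, and both end at some $n$. There is a gainy accepting path $\nu_0\dots\nu_n$ such that $h_k$ and $t_k$ have values $H_{\nu_k}$ and $T_{\nu_k}$. Every move that creates $h_{k+1}$ or $t_{k+1}$ uses the edge $(\nu_k,\nu_{k+1})$.*

*Proof.* We build the path by induction, starting with $\nu_0=\iota$. Consider a main move with edge $(\nu,\nu')$ and current indices $i,j$. By Lemma 3.2, we have $\nu_i,\nu_j\in\{\nu,\nu'\}$, and an index advances only from a point labelled $\nu$ to a point labelled $\nu'$.

If $i=j$ and some index advances, we extend the path by $\nu_{i+1}=\nu'$. If $\{i,j\}=\{k,k+1\}$, then $(\nu,\nu')=(\nu_k,\nu_{k+1})$, because there are no cycles of length one or two. Only the smaller index can then advance.

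The last plan of $p$ is exact on $x$, and its edge ends in a final vertex. So the last head and the last tail both carry this vertex. Hence the indices agree at the end, and the path is accepting.

It remains to find a matching. Let $\mathrm{op}(\nu_i)={!a}$. The last plan writes no tail letter of a send after p7, so $h_0<t_i<h_n$. Let $\mu(i)$ be the index $k$ with $h_{k-1}<t_i<h_k$.

When $t_i$ is created, it is the last write of the plan on $x$, so it is the greatest point of $p$ there. Hence $h_k$ is created by a later move. That move writes $h_{k-1}$ in p5 and $h_k$ in p7, and so it writes $t_i$ in p6. Therefore $\mathrm{op}(\nu_k)={?a}$, and no other send is mapped to $k$. It follows that $\mu$ is strictly increasing.

Before that move, the head index is $k-1$ and the tail index is at least $i$. So $i\le k$, and $i\ne k$ because the operations differ. ∎

### 3.4 From Gainy Paths to Perfect Paths

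Define $s_k$ as before, for the path of Lemma 3.3.

**Lemma 3.4.** *In every configuration from $\gamma^*$ on, there are points $Z_0<P_0<Z_1<\dots<Z_\ell<P_\ell$ on $y$, possibly followed by a point $Z_{\ell+1}$, such that:*

1. *$Z_0$ is the initial point, and the only point that may lie above $P_\ell$ is $Z_{\ell+1}$.*
2. *On every board of the sequence, the points in $(Z_i,P_i]$ belong to $p$, and those in $(P_i,Z_{i+1}]$ belong to $q$.*
3. *$P_\ell$ has value $c_\ell$, and $\ell\le s_k+2$, where $k$ is the larger of the head and tail indices.*

*Proof.* In $\gamma^*$ we take $\ell=0$. The RMW b2 reads the value 0, so it reads $Z_0$, and (Adj) applies to $(Z_0,P_0]$.

Consider a complete plan of $q$, in $\gamma^*$ or later. Its RMW reads a point $e\le P_\ell$ of $p$, and its other writes on $y$ lie below $e$. So the only point of $q$ that can lie above $P_\ell$ is the one written by the RMW. In that case (Adj) forces $e=P_\ell$ and gives item 2 for this point, which we call $Z_{\ell+1}$.

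Now consider a main move with edge $(\nu,\nu')$. Line p13 reads a foreign point $\alpha$, and the RMW reads a foreign point $\beta$. A write lies between these reads, so $\alpha<\beta$. At most one foreign point lies above $P_\ell$, and hence $\alpha<P_\ell$. So $P_\ell$ and all points of $p$ above it are written in p14.

If the move adds no point above $P_\ell$, there is nothing to prove. Otherwise $P_\ell$ is the first write of p14, and the new point $P_{\ell+1}$ is written by the RMW. Then $\beta=Z_{\ell+1}$, and (Adj) gives item 2. Moreover $\ell\equiv\kappa(\nu')\pmod 3$, so the new value is $c_{\ell+1}$.

Let $k$ be the larger index before the move. Since $\nu_k\in\{\nu,\nu'\}$, the number $\kappa(\nu')$ is congruent to $s_k$ or $s_k+1$. Hence $\ell\ne s_k+2$, and so $\ell+1\le s_k+2$. ∎

Suppose that the path has $S$ sends and $R$ receives. For each test $\nu_k$, consider the move that creates $t_{k+1}$.

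- If $\nu_k$ is a `test_p`, the new plan of $p$ reads a point $w_k$ with value $\bullet_q$ in p11. It writes no $\bullet_p$ afterwards. So $w_k$ lies above all current points with value $\bullet_p$.
- If $\nu_k$ is a `test_q`, the plan of $q$ reads $t_k$ in q5, by Lemma 3.2. So it reads a point $w_k$ with value $\bullet_p$ in q6, which lies above all current points with value $\bullet_q$.

These moves occur in the order of the path, and the two kinds of tests alternate. Hence the points $w_k$ increase, and their owners alternate. Exactly $4R$ of them belong to $p$. By Lemma 3.4, these lie in distinct intervals $(Z_i,P_i]$ of the last board. Therefore
$$4R\le \ell+1\le s_n+3=4S+3.$$
So $R\le S$, the matching is bijective, and the path is perfect. Together with Section 3.2, this proves Theorem 3.1. ∎

## 4 A Decidable Fragment with Unbounded Promises

We now exclude RMWs. The class $\mathbf F_{\omega^\omega}$ consists of the problems solvable in time $F_{\omega^\omega}(r(n))$, where $F_{\omega^\omega}$ is the fast-growing function of that index and $r$ is multiply recursive. It is insensitive to nondeterminism and to elementary overheads, and its complete problems are not primitive recursive [16].

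**Theorem 4.1.** *Reachability under PS 2.0-rlx is decidable and $\mathbf F_{\omega^\omega}$-complete for read-bounded finite-state programs without RMWs or fences. Hardness holds for 3-read-bounded programs with two processes and three locations.*

### 4.1 Equivalence of Runs and Moves

**Theorem 4.2.** *In a program without RMWs, $J$ is reachable iff a sequence of moves leads from the initial configuration to one that visits $J$.*

*Proof.* One direction is Lemma 2.1. For the other, append moves that make all plans exact. On each location, number the points of the last board $0,1,2,\dots$ in order. Give point $j\ge1$ the interval $(3j-1,3j]$, and call $(3j,3j+1]$ the *slot* of point $j\ge0$.

We simulate a move of $p$ by a context in which $p$ executes no instruction. It cancels its reservations, promises its new points, and reserves the slots of the points that its new plan claims. These slots are free, because claims are disjoint.

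After each such context, every process has a certification. It cancels its reservations and follows its plan. A write at $m$ fulfils the promise $m$, and a write at $m^-$ splits it. A write at $m^+$ creates a new message in the freed slot of $m$, and a write at $\infty$ creates one above all elements of the capped memory. By (P1) and density, the timestamps of the writes can be chosen to increase. External reads read their points, and internal reads read the message at the current view. By (P2), all promises are fulfilled.

Finally, each process $p$ executes its exact plan up to $J(p)$. The rest of that plan is a certification. ∎

### 4.2 Supports and Signatures

Fix a $K$-read-bounded program without RMWs. We show that a plan depends on only boundedly many points.

A write on $x$ is *pinned* if the next access to $x$, ignoring internal reads, is an external read. A pinned write is not at $\infty$. It is not at a position $m^-$ either, since the write at $m$ would then have to come before that external read. So it is at $m$ or $m^+$ for some point $m$.

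The *support* of a plan consists of these points $m$ and the points of its external reads. It has at most $2K$ elements. A plan is *lean* if, for each claimed point $m$, it has a pinned write at $m^+$. The *signature* of a lean plan is the pair of its support and its set of claims. The claims then form a subset of the support.

**Lemma 4.3 (Restriction).** *Let $\pi$ be a plan on $B$, and let $B'\subseteq B$ be a board containing its support. There is a lean plan on $B'$ with the same path, the same support, and no new claims. If $\pi$ is lean, the signature is unchanged.*

*Proof.* Keep the positions of the external reads, the pinned writes, and the writes at points of $B'$. For any other write, find the next kept write on the same location. No external read lies between the two, since the last write before an external read is pinned.

If the next kept write is at a point $m$, move the write to $m^-$. If it is at $m^+$, move the write to $m^+$. If there is none, then no external read follows on that location, and we move the write to $\infty$. Each internal read follows the write whose position it copied.

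These choices preserve (P1)–(P3), the external reads and the pinned writes. A position $m^+$ is now used exactly when a pinned write uses it. ∎

A configuration is *lean* if all its plans are. For lean configurations with boards $B$ and $B'$, write $\gamma\Rightarrow\gamma'$ if $B\subseteq B'$ and at most one process has different signatures in $\gamma$ and $\gamma'$. We call this a *jump*. A jump may add any number of points, for all processes at once.

**Lemma 4.4.** *$J$ is reachable iff a sequence of jumps leads from the initial configuration to one that visits $J$.*

*Proof.* We use Theorem 4.2. Given a sequence of moves, make each plan lean when it is introduced, by Lemma 4.3 with $B'=B$. Every move then becomes a jump.

Conversely, let $\gamma\Rightarrow\gamma'$, and suppose that all processes other than $p$ keep their signatures. Each of them in turn adds its points of $B'$, and adopts the restriction of its plan in $\gamma'$ to the current board. This is a move, since its support lies in $B$ and its claims are unchanged. Then $p$ adds its points, which completes $B'$, and adopts its plan in $\gamma'$. Finally, the others adopt their plans in $\gamma'$. ∎

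### 4.3 Decidability and Complexity

A sequence of words is *bad* if no word is a scattered subword of a later one. Over a finite alphabet $\Gamma$, bad sequences are finite [10]. We use the following quantitative form, which follows from [17, Proposition 5.2] and [16].

> There is a primitive recursive function $\rho$ such that every bad sequence $w_1,\dots,w_N$ over $\Gamma$ with $|w_i|\le c\cdot i$ satisfies $N\le F_{\omega^\omega}(\rho(c+|\Gamma|))$.

We encode a lean configuration as a word, by listing its points by location and then by timestamp. The letter of a point records its location, its value, its owner, the processes whose supports contain it, and its claimant, if any. One last letter, from a separate alphabet, lists the sizes of the supports. The resulting alphabet $\Gamma$ has size at most exponential in the program.

**Lemma 4.5.** *If $J$ is reachable, then there are jumps $\gamma_0\Rightarrow\dots\Rightarrow\gamma_N$ from the initial configuration to one that visits $J$, such that $\gamma_i$ has at most $|\mathsf{Loc}|+2Ki$ points and the encodings of $\gamma_1,\dots,\gamma_N$ form a bad sequence.*

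*Proof.* Take a shortest sequence as in Lemma 4.4. Let $B_i$ consist of the initial points and all supports in $\gamma_0,\dots,\gamma_i$. Each jump changes at most one support, so $|B_i|\le|\mathsf{Loc}|+2Ki$. Restrict each $\gamma_i$ to $B_i$. By Lemma 4.3, paths and signatures are preserved, so we still have a shortest sequence.

Suppose that the encoding of $\gamma_i$ is a subword of that of $\gamma_j$, with $1\le i<j$. This gives an injection $B_i\to B_j$ that preserves order, locations, values and owners, and fixes the initial points. It maps the support of each process into its support in $\gamma_j$. It is onto that support, because the last letters agree. Since claims lie in supports and are recorded in the letters, it also maps the claims of each process onto its claims.

Rename the points of $\gamma_0,\dots,\gamma_i$ along this injection. Plans depend only on the order of timestamps, so the result is again a sequence of jumps. Now $\gamma_i$ and $\gamma_j$ have the same signatures, and $B_i\subseteq B_j$. Hence $\gamma_{i-1}\Rightarrow\gamma_j$, which contradicts minimality. ∎

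*Proof of Theorem 4.1.* For the upper bound, guess $N\le F_{\omega^\omega}(\rho(c+|\Gamma|))$, with $c=|\mathsf{Loc}|+2K+1$. Guess nested boards of the sizes in Lemma 4.5, up to the order of their timestamps, together with signatures. Check that claims are disjoint and that consecutive configurations differ in at most one signature.

It remains to check that each signature belongs to a lean plan on its board, and that the last plans can visit $J$. This is a search in a finite graph. A node records:

- the control state of the process, and whether $J(p)$ has been visited;
- for each location, the last position, the last value, and whether the last access other than an internal read was a write;
- the support, the claims, and the claims of pinned writes collected so far.

We enforce (P2) by never skipping a point of $p$ and by writing at each such point once. The graph has size at most exponential in the program and the board. So the problem is in $\mathbf F_{\omega^\omega}$.

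For the lower bound, we use that control-state reachability is $\mathbf F_{\omega^\omega}$-hard for lossy channel systems with one channel [7, 16]. A lossy computation from the empty channel is a path whose receives are mapped, in a strictly increasing way, to earlier sends of the same letters. Reversing the edges and exchanging sends with receives turns such paths into gainy paths, and conversely. So the existence of a gainy accepting path is $\mathbf F_{\omega^\omega}$-hard.

Delete all accesses to $y$ from Figure 1. The result has three locations, no RMW, and at most three reads on every path. Section 3.3 does not rely on $y$, so if the target is reachable, there is a gainy accepting path. Conversely, Section 3.2 uses the bijectivity of $\mu$ only for $y$. So a gainy accepting path gives a run that reaches the target. ∎

### 4.4 View Bounding without a Bound on Promises

A read is *view-altering* if it changes the view of its process [1, 2]. Call a run *$K$-view-bounded* if each required certification can be chosen so that, together with the steps its process has executed so far, it contains at most $K$ view-altering reads. There is no bound on promises, reservations or context switches.

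**Corollary 4.6.** *For finite-state programs without RMWs or fences, reachability by $K$-view-bounded runs under PS 2.0-rlx is decidable and $\mathbf F_{\omega^\omega}$-complete, with $K$ part of the input. With RMWs, it is undecidable for $K=6$.*

*Proof.* Every run of a $K$-read-bounded program is $K$-view-bounded, which gives both lower bounds.

For the upper bound, extend each process with a counter and with a cache of the last value it read or wrote at each location, initially 0. The cache always holds the value of the message at the current view. Replace each transition $\mathsf{rd}(x,v)$ by two transitions. The first is silent and requires the cached value of $x$ to be $v$. The second performs the read and increments the counter, which may not exceed $K$.

The new program is $K$-read-bounded and at most exponentially larger. A $K$-view-bounded run of the old program, with its certifications, becomes a run of the new one when the reads that do not alter the view are made silent. Conversely, each such silent step can be replaced by a read of the message at the current view. We apply Theorem 4.1 to each of the finitely many targets that extend $J$. ∎

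## 5 Conclusion

We have studied PS 2.0-rlx under a bound on reads in place of a bound on promises. Reachability remains undecidable when each of two processes has at most six reading instructions on any path, at most one of them an RMW. Without RMWs and fences, read-bounded reachability is decidable and $\mathbf F_{\omega^\omega}$-complete. The same programs are easy to analyse without promises, and also under unrestricted load buffering. Repeated certification is therefore a source of hardness in its own right, separate from the unbounded reordering used in [1].

Our decision procedure does not cover fences or release-acquire accesses. We have also not determined the least numbers of reads for which the two lower bounds hold.
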